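\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Span}{\operatorname{span}}

\begin{document}
\title[Random Approximation in Reproducing Kernel Hilbert Spaces]
{Short Proofs of Error Bounds and Almost Certain Convergence for Random
Approximation in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of two theorems of A.D.~Ayd\i n and A.~Gheondea on
approximation in a separable reproducing kernel Hilbert space $\cH$ by kernel
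functions $K_{x_i}$, where the points $x_i$ are drawn independently from a
probability measure $P$. Their probability error bound is obtained, with the
same constants, by repeating one scalar identity that involves a single point.
Their theorem that the sample is almost certainly a uniqueness set, when the
range $\cH_P$ of an integral operator is dense in $\cH$, is proved without any
error bound or law of large numbers. The only probabilistic fact it needs is
that an infinite sample almost certainly meets a given set of positive measure.
The same argument shows that, without the density assumption, the closed span
of the $K_{x_i}$ is almost certainly the closure of $\cH_P$. We illustrate the
results on an interval and in the Hardy space $H^2(\DD)$.
\end{abstract}
\maketitle

\section{Introduction}

Kernel methods in machine learning represent an unknown function by a finite
combination of functions $K_{x_i}=K(\cdot,x_i)$ placed at random points, e.g.\
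see F.~Cucker and S.~Smale \cite{CS}. It is natural to ask how much of the
reproducing kernel Hilbert space (RKHS) $\cH$ of $K$ can be recovered in this
way. F.~Girosi \cite{Girosi}, and later M.A.~Kon and L.A.~Raphael \cite{KR},
obtained estimates in the uniform norm from Vapnik--Chervonenkis theory.

A.D.~Ayd\i n and A.~Gheondea \cite{AG} treated the question in the norm of
$\cH$. For a probability measure $P$ on the base space $X$, they set
$\de P_K(y)=K(y,y)\de P(y)$ and consider the operator
\begin{equation}\label{e:bochner}
L_{P,K}\lambda=\int_X\lambda(y)K_y\de P(y),\qquad \lambda\in L^2(X;P_K),
\end{equation}
with range $\cH_P\subseteq\cH$. Their main result \cite[Theorem~3.5]{AG} bounds
the probability that $\frac1n\sum_{i=1}^n\lambda(x_i)K_{x_i}$ is far from a
given $f\in\cH$. Its proof expands the squared error into a double sum and
evaluates each kind of term by Bochner integration. From this bound they deduce
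convergence in probability of the orthogonal projections onto
$\Span\{K_{x_i}\}_{i=1}^n$, then almost certain convergence for one function,
and finally their second principal theorem \cite[Theorem~3.8]{AG}: if $\cH_P$
is dense then, with probability $1$, the projections converge strongly to the
identity.

Our aim is to prove both theorems directly, under their original hypotheses and
without using any result of \cite{AG}. For the bound,
Theorem~\ref{t:bound}, we observe that integrating out one sample point
replaces its term $\lambda(x_i)K_{x_i}$ by $L_{P,K}\lambda$ and adds a constant
to the squared norm. Doing this $n$ times gives the result. For almost certain
convergence, Theorem~\ref{t:unique}, we observe that every set $\{h\neq0\}$,
$h\in\cH$, is a union of members of one fixed countable family of sets. Almost
every sample meets all the members that have positive measure, so a function
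vanishing on the sample vanishes almost everywhere. The two proofs are
independent of each other. A small addition to the second gives
Theorem~\ref{t:limit}, which replaces the upper estimates of
\cite[Theorem~3.6 and Lemma~3.7]{AG} by exact values.

We now compare these proofs with the shortest alternatives known to us, and
indicate where their ideas come from. The mean square formula behind the bound
is classical. It underlies B.~Maurey's empirical method, see G.~Pisier
\cite{Pisier} and A.R.~Barron \cite{Barron}. Its usual proof centres the random
vectors, separates bias from variance, and uses independence to cancel the
mixed terms of a double sum. Our proof merges these steps into one identity and
needs no vector-valued expectation. Averaging over one term at a time is
familiar from the incremental approximation of L.K.~Jones \cite{Jones} and
Barron \cite{Barron}. Thus our proof of the bound is still a second moment
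argument, and its saving over the usual proof is modest, although the saving
over \cite{AG} is considerable. Defining an operator like \eqref{e:bochner} by
duality is also standard, e.g.\ see I.~Steinwart and C.~Scovel \cite{SS}.

For almost certain convergence, our method differs from that of \cite{AG}. One
could shorten their argument by applying E.~Mourier's strong law of large
numbers in Banach spaces \cite{Mourier} to countably many $\lambda$, but this
moves the work into the strong law. The closest earlier work is that of
E.~De~Vito, L.~Rosasco, and A.~Toigo \cite[Section~2]{DRT}. For real kernels
with $K(y,y)=1$ and $y\mapsto K_y$ injective, they give $X$ the metric
$\|K_y-K_z\|$, construct the support of $P$, and show that a function of $\cH$
vanishes on the support exactly when it vanishes almost everywhere. A proof for
such kernels follows by adding the classical fact that a sample is dense in the
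support, which lies behind the nearest neighbour lemma of T.M.~Cover and
P.E.~Hart \cite{CH}. For convergence at deterministic dense points, see A.~Iske
\cite{Iske}. We take the use of a countable base from \cite{CH} and \cite{DRT},
but apply it directly to the sets $\{h\neq 0\}$. There is then no need to
construct a support, to prove that the sample is dense in it, or to restrict
the kernel.

\section{Notation and Preliminary Results}

\subsection{Reproducing Kernel Hilbert Spaces}
Let $\FF$ be $\RR$ or $\CC$, and let $\cH$ be a Hilbert space of $\FF$-valued
functions on $X$ with reproducing kernel $K$, see N.~Aronszajn \cite{Aron}.
Inner products are linear in the first variable, and $\|\cdot\|$ is the norm of
$\cH$. Thus $K_y:=K(\cdot,y)\in\cH$ and
\begin{equation*}
h(y)=\langle h,K_y\rangle,\qquad \|K_y\|^2=K(y,y),\qquad h\in\cH,\ y\in X.
\end{equation*}
In particular, the functions $K_y$ span a dense subspace of $\cH$.

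For $x=(x_i)_i\in X^\NN$, let $\pi_x^n$ be the orthogonal projection onto
$\Span\{K_{x_i}\}_{i=1}^n$, and let $\cV_x$ be the closed span of all the
$K_{x_i}$. Then $\cV_x^\perp$ consists of the functions of $\cH$ that vanish at
every $x_i$. One calls $\{x_i\}_i$ a \emph{uniqueness set} if $\cV_x=\cH$. The
finite spans increase and their union is dense in $\cV_x$, so, writing $d$ for
distance in $\cH$,
\begin{equation}\label{e:decrease}
\|f-\pi_x^nf\|\ \downarrow\ d(f,\cV_x),\qquad f\in\cH.
\end{equation}
Hence $\pi^n_xf\to f$ if and only if $f\in\cV_x$. Since $\pi_x^n$ vanishes on
$\cV_x^\perp$, it converges strongly to the orthogonal projection onto $\cV_x$.

\subsection{Measurability}\label{ss:meas}
Suppose that $\Sigma$ is a $\sigma$-algebra on $X$ and that $K$ is
$\Sigma\otimes\Sigma$-measurable. Every $f\in\cH$ is measurable, being the
pointwise limit of a sequence of linear combinations of kernel functions. By
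the reproducing property, $\|f-\sum_{i=1}^nc_iK_{x_i}\|^2$ is then jointly
measurable in the scalars $c_i$ and the points $x_i$. Taking the infimum over a
countable dense set of coefficients shows that $x\mapsto\|f-\pi_x^nf\|$ is
measurable. By \eqref{e:decrease}, the set $\{x\mid f\in\cV_x\}$ is measurable.
If $\cH$ is separable, $\{x\mid\cV_x=\cH\}$ is a countable intersection of such
sets. This accounts for the events in the theorems below.

\section{Main Results}

As in \cite{AG}, we assume that $(X;\Sigma;P)$ is a probability space and that
$\cH$ is a separable RKHS on $X$ with measurable kernel $K$. No boundedness or
integrability of $K$ is required. The product measures on $X^n$ and $X^\NN$ are
denoted by $P^n$ and $P^\NN$.

\subsection{The Operator $L_{P,K}$ and the Space $\cH_P$}
For $\lambda\in L^2(X;P_K)$ and $h\in\cH$, the Schwarz inequality gives
\begin{equation}\label{e:schwarz}
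\int_X|\lambda\ol h|\de P\leq\|h\|\int_X\|\lambda(y)K_y\|\de P(y)
\leq\|h\|\,\|\lambda\|_{L^2(X;P_K)}.
\end{equation}
By the Riesz representation theorem, there is a unique $L_{P,K}\lambda\in\cH$
with
\begin{equation}\label{e:def}
\langle L_{P,K}\lambda,h\rangle=\int_X\lambda\ol h\de P,\qquad h\in\cH.
\end{equation}
This defines a linear operator of norm at most $1$, whose range we denote by
$\cH_P$. Formula \eqref{e:def} is all that the proofs use about it.

This is the operator \eqref{e:bochner} of \cite{AG}. Indeed, by
Subsection~\ref{ss:meas} the inverse images of balls under
$y\mapsto\lambda(y)K_y$ are measurable, so this map is Bochner integrable by
separability and \eqref{e:schwarz}. Its integral satisfies \eqref{e:def},
because $\langle\cdot,h\rangle$ commutes with the integral for simple functions
and therefore for their $L^1$ limits.

\subsection{Probability Error Bounds}
The following statement is \cite[Theorem~3.5]{AG}.

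\begin{theorem}\label{t:bound}
Let $f\in\cH$, $\lambda\in L^2(X;P_K)$, $n\in\NN$, and $\delta>0$. Then the set
\begin{equation*}
A_{n,\delta}:=\Bigl\{(x_1,\ldots,x_n)\in X^n\Bigm|
\bigl\|f-\frac1n\sum_{i=1}^n\lambda(x_i)K_{x_i}\bigr\|\geq\delta\Bigr\}
\end{equation*}
satisfies
\begin{equation*}
P^n(A_{n,\delta})\leq\frac{\|f-L_{P,K}\lambda\|^2}{\delta^2}
+\frac{\|\lambda\|^2_{L^2(X;P_K)}-\|L_{P,K}\lambda\|^2}{n\delta^2}.
\end{equation*}
\end{theorem}

\begin{proof}
Put $m:=L_{P,K}\lambda$ and $v:=\|\lambda\|^2_{L^2(X;P_K)}-\|m\|^2$. By
\eqref{e:def}, for every $h\in\cH$,
\begin{align*}
\int_X\|h-\lambda(y)K_y\|^2\de P(y)
&=\|h\|^2-2\Re\langle m,h\rangle+\|\lambda\|^2_{L^2(X;P_K)}\\
&=\|h-m\|^2+v.
\end{align*}
That is, integrating in $y$ replaces $\lambda(y)K_y$ by $m$ and adds $v$.
Applying this to $x_1,\ldots,x_n$ in turn, by Tonelli's theorem, we get
\begin{equation*}
\int_{X^n}\bigl\|nf-\sum_{i=1}^n\lambda(x_i)K_{x_i}\bigr\|^2\de P^n
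=\|nf-nm\|^2+nv.
\end{equation*}
The left side is at least $n^2\delta^2P^n(A_{n,\delta})$. Divide by
$n^2\delta^2$.
\end{proof}

\subsection{Uniqueness Sets and Almost Certain Convergence}
The next statement contains \cite[Theorem~3.8]{AG}.

\begin{theorem}\label{t:unique}
For $P^\NN$-almost every $x$ we have $\cH_P\subseteq\cV_x$. In particular, if
$\cH_P$ is dense in $\cH$, then almost every sample is a uniqueness set and
\begin{equation*}
P^\NN\bigl(\{x\in X^\NN\mid \pi_x^nf\to f\text{ for all }f\in\cH\}\bigr)=1.
\end{equation*}
\end{theorem}

\begin{proof}
Let $(U_k)_k$ be a countable base of open balls for $\cH$, and put
\begin{equation*}
E_k:=\{y\in X\mid K_y\in U_k\}.
\end{equation*}
These sets are measurable by Subsection~\ref{ss:meas}. If $P(E_k)>0$, the
sample misses $E_k$ with probability $\lim_n(1-P(E_k))^n=0$. Hence almost every
$x$ meets every $E_k$ of positive measure. Fix such an $x$.

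Let $h\in\cV_x^\perp$, so that $h(x_i)=0$ for all $i$. The open set
$\{u\in\cH\mid\langle h,u\rangle\neq0\}$ is a union of some of the $U_k$, hence
$\{y\in X\mid h(y)\neq0\}$ is the union of the corresponding $E_k$. None of
these contains a point $x_i$, so they are all null. Thus $h=0$ almost
everywhere, and $h\perp\cH_P$ by \eqref{e:def}. This proves
$\cH_P\subseteq\cV_x$. If $\cH_P$ is dense, then $\cV_x=\cH$ and
\eqref{e:decrease} gives the convergence.
\end{proof}

\subsection{The Limit of the Projections and Convergence in Probability}
Both principal theorems of \cite{AG} are now proved. Reading the last argument
backwards also settles the case when $\cH_P$ is not dense.

\begin{theorem}\label{t:limit}
We have
\begin{equation}\label{e:perp}
\cH_P^\perp=\{h\in\cH\mid h=0\ \ P\text{-almost everywhere}\}.
\end{equation}
For $P^\NN$-almost every $x$ we have $\cV_x=\ol{\cH_P}$, so that $\pi_x^n$
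converges strongly to the orthogonal projection onto $\ol{\cH_P}$. Moreover,
for $f\in\cH$ and $\delta>0$,
\begin{equation}\label{e:zeroone}
\lim_{n\to\infty}P^n\bigl(\|f-\pi_x^nf\|\geq\delta\bigr)=
\begin{cases}0,& d(f,\cH_P)<\delta,\\ 1,& d(f,\cH_P)\geq\delta.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The inclusion $\supseteq$ in \eqref{e:perp} follows from \eqref{e:def}.
Conversely, let $h\perp\cH_P$ and put $\lambda(y):=h(y)/(1+K(y,y))$. Since
$|\lambda(y)|^2K(y,y)\leq\|h\|^2$, we have $\lambda\in L^2(X;P_K)$, and
\eqref{e:def} gives
\begin{equation*}
\int_X\frac{|h(y)|^2}{1+K(y,y)}\de P(y)=0.
\end{equation*}
Hence $h=0$ almost everywhere.

With the sets $E_k$ as before, almost every $x$ avoids all those of measure
zero. If $h\perp\cH_P$, then $\{h\neq0\}$ is a union of such sets by
\eqref{e:perp}, so $h$ vanishes at every $x_i$. Thus
$\cV_x\subseteq\ol{\cH_P}$ for almost every $x$, and Theorem~\ref{t:unique}
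gives equality. Finally, by \eqref{e:decrease}, the events
$\{\|f-\pi_x^nf\|\geq\delta\}$ decrease to $\{d(f,\cV_x)\geq\delta\}$, which
yields \eqref{e:zeroone}.
\end{proof}

The right side of \eqref{e:zeroone} is at most $d(f,\cH_P)^2/\delta^2$, and it
is also the probability that $\|f-\pi_x^nf\|\geq\delta$ for infinitely many
$n$. So we recover \cite[Theorem~3.6 and Lemma~3.7]{AG}. We also see that
density is necessary in Theorem~\ref{t:unique}: without it, the sample is a
uniqueness set with probability $0$. Lastly, if $X$ is a topological space, the
functions of $\cH$ are continuous, and $P$ is a Borel measure that is positive
on nonempty open sets, then \eqref{e:perp} shows that $\cH_P$ is dense. This is
\cite[Proposition~3.3]{AG} without its assumption $\cH\subseteq L^2(X;P_K)$.

\section{Examples}

By \eqref{e:perp}, the limit of the projections can be found without computing
the space $\cH_P$. We give two instances.

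\subsection{Uniform distribution on an interval}
Let $K(s,t)=\min(s,t)$ on $X=[0,1]$. Then $\cH$ consists of the absolutely
continuous functions $f$ with $f(0)=0$ and
$\|f\|^2=\int_0^1|f'(t)|^2\de t<\infty$. Let $P$ be uniform on $[0,a]$, where
$0<a\leq1$. By \eqref{e:perp}, $\cH_P^\perp$ consists of the functions that
vanish on $[0,a]$. For $f\in\cH$, put $f_a(t):=f(\min(t,a))$. Then $f_a$ is
orthogonal to $\cH_P^\perp$ and $f-f_a\in\cH_P^\perp$. Hence, with probability
$1$, for all $f\in\cH$,
\begin{equation*}
\pi_x^nf\to f_a,\qquad \|f-\pi_x^nf\|^2\ \downarrow\ \int_a^1|f'(t)|^2\de t.
\end{equation*}
For $a=1$ and $\lambda=1$, the function $f=L_{P,K}\lambda$ is $f(t)=t-t^2/2$.
Here $\|\lambda\|^2_{L^2(X;P_K)}=1/2$ and $\|f\|^2=1/3$, so
Theorem~\ref{t:bound} gives $P^n(A_{n,\delta})\leq1/(6n\delta^2)$.

\subsection{The Hardy space $H^2(\DD)$}
Let $K(z,\zeta)=(1-z\ol\zeta)^{-1}$ on the open unit disc $\DD$, and let $P$ be
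any Borel probability measure on $\DD$. It is classical that some nonzero
function of $H^2(\DD)$ vanishes on $Z\subseteq\DD$ if and only if $Z$ is at
most countable and $\sum_{z\in Z}(1-|z|)<\infty$, e.g.\ see P.L.~Duren
\cite[Chapter~2]{Duren}. By Theorem~\ref{t:limit}, the sample is a uniqueness
set with probability $0$ if $P$ is concentrated on such a set $Z$, and with
probability $1$ otherwise.

\section{Conclusions}

The two theorems rest on different parts of the hypotheses. The error bound
uses the inner product and the independence of the points. With $L_{P,K}$
defined by \eqref{e:def}, its proof does not use separability. Almost certain
convergence uses separability, but needs independence only to ensure that the
sample meets each given set of positive measure. Theorem~\ref{t:unique}
therefore holds, with the same proof, for every random sequence that does so
with probability $1$, for instance a stationary ergodic sequence with marginal
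distribution $P$.

\end{document}
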